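# Sharp Orders of Time Discretization for Robust Nonlinear MPC with Additive Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a discrete-time model can represent a disturbed nonlinear system in robust model predictive control. We consider smooth dynamics on a compact operating region, with measurable additive disturbances in a full-dimensional ellipsoid or box. A scheme with step $h$ has *robust order* $r$ if it contains every transition of the plant, and each of its own transitions is possible for the plant when the uncertainty set is enlarged by $O(h^r)$. For ellipsoids, Gauss–Runge–Kutta methods attain arbitrarily high robust order. For boxes, we construct a scheme of robust order three in every dimension. We also prove that, in dimension at least 25, no higher order is possible for schemes definable in an o-minimal structure, a class that includes all Runge–Kutta and Taylor schemes of fixed size with semialgebraic parameter sets. The third-order scheme rests on a finite-switching theorem: the endpoint and the moments of degree at most two of any path with velocity in a polytope are matched exactly by an admissible polygonal path with a bounded number of segments. Our bound on that number is very large, so the results for boxes settle the attainable order and not its computational cost.

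## I. Introduction

Robust model predictive control (MPC) promises that safety constraints hold for every disturbance in a given set. The plant evolves in continuous time, while the certificate is usually computed for a discrete-time model. The promise therefore depends on whether the discretization accounts for disturbances that vary within a time step.

Lee, Turitsyn and Slotine [1] certify robust feasibility by convex restriction. Their MPC problem has additive disturbances in ellipsoidal or interval sets and is discretized by the explicit or implicit Euler method. They leave open the extension to Runge–Kutta methods and the choice of an appropriate scheme. The same question arises for later certificates based on system level synthesis [2] or ellipsoidal tubes [3]. Classical order conditions do not answer it, because a bounded disturbance need not be smooth.

The numerical analysis of differential inclusions gives partial answers. High orders are known for linear systems [4], [5]. For nonlinear systems, Veliov obtained second-order approximations under strong convexity [6] or commutativity [7], and Krastanov and Veliov treated two noncommuting fields [8]. Grüne and Kloeden derived Taylor schemes of any order in terms of iterated integrals of the input [9]. To use these for robust control, one must describe the set of values that the integrals take over all admissible inputs. Živanović Gonzalez, Collins and coauthors obtain rigorous one-step errors $O(h^3)$ from finitely parametrized inputs, and indicate how matching further integrals would raise the order [10], [11]. To our knowledge, no finitely parametrized scheme with two-sided one-step error $O(h^4)$ was known for general nonlinear systems with several additive interval disturbances, and neither was the highest attainable order.

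This paper proves three results for smooth systems with additive disturbances.

1. For a full-dimensional ellipsoid, the $s$-stage Gauss method with one disturbance variable per stage has one-step error $O(h^{2s+1})$, which yields robust order $2s$ (Theorem 1).
2. For a box, a fixed number of Runge–Kutta substeps of uncertain length has one-step error $O(h^4)$, which yields robust order three (Theorem 3). The main ingredient is an exact moment-matching theorem for polytopes (Theorem 2).
3. For a box in dimension $n\ge25$, there is a cubic vector field for which no o-minimal scheme has one-step error $o(h^4)$ (Theorem 4). Order three is therefore optimal in this class.

Theorem 1 combines two known ideas: boundary states are parametrized by the initial costate, as in [12], and symplectic Runge–Kutta methods commute with taking adjoints [13], [14]. Theorems 2 and 4 are the main contribution. Bounds on switchings under other hypotheses go back to Sussmann [15], and Agrachev and Gamkrelidze derived such bounds from the index of the second variation [16]. Stoll bounded the number of segments in two-step nilpotent groups [17], whereas our moments form a three-step system. Reachable sets that are not subanalytic [18], or that require unboundedly many switchings [19], are also known. For additive interval disturbances, we locate the exact order at which tameness is lost.

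Section II defines robust order and relates it to MPC. Section III treats ellipsoids. Section IV constructs the third-order scheme, and Section V establishes the barrier. Longer proofs are in the Appendix.

## II. Problem Statement and Preliminaries

### A. System Dynamics in Continuous Time

The plant is

$$\dot x(t)=f(x(t),u(t))+w(t),\qquad w(t)\in\gamma\mathcal W, \tag{1}$$

with state $x\in\mathbb R^n$ and a fixed margin $\gamma>0$. The control is held constant during each step of length $h$. The disturbance is any measurable function.

**Assumption 1.** The map $f$ is infinitely differentiable. At the start of each step, $(x,u)$ lies in a fixed compact set $\mathcal X\times\mathcal U$.

All estimates below are uniform over $\mathcal X\times\mathcal U$ and over the disturbance, for $0<h\le h_0$. The constants and $h_0$ may depend on $f$, $\mathcal X\times\mathcal U$, $\gamma$, $\mathcal W$ and the scheme. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $d_H$ for the Hausdorff distance.

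### B. Modeling Uncertainty Set

As in [1], the set $\mathcal W$ is an ellipsoid or a box:

$$\mathcal W^Q=\{w\mid w^T\Sigma^{-1}w\le1\},\qquad \mathcal W^I=\{w\mid |w_i|\le\bar w_i,\ i=1,\dots,n\}.$$

Here $\Sigma\succ0$ and $\bar w_i>0$. A nonzero center can be absorbed into $f$.

### C. Time-Discretization Schemes

Let $\mathcal R_h^\gamma(x,u)$ be the set of states that (1) can reach from $x$ at time $h$ under the constant control $u$. This set is compact for small $h$, because $\mathcal W$ is compact and convex.

A *scheme* assigns a nonempty set $\mathcal S_h(x,u)$ of successor states. Its *one-step error* is $d_H(\mathcal S_h(x,u),\mathcal R_h^\gamma(x,u))$.

**Definition 1.** A scheme has *robust order* $r>0$ if there are $C,h_0>0$ such that

$$\mathcal R_h^{\gamma}(x,u)\subseteq\mathcal S_h(x,u)\subseteq\mathcal R_h^{\gamma+Ch^r}(x,u) \tag{2}$$

for all $0<h\le h_0$ and $(x,u)\in\mathcal X\times\mathcal U$.

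The first inclusion makes the scheme safe, and the second limits its conservatism.

**Lemma 1.** *A scheme of robust order $r$ has one-step error $O(h^{r+1})$. Conversely, if $\mathcal S_h$ is compact and has one-step error at most $ch^{r+1}$, then the padded scheme $\mathcal S_h+ch^{r+1}\mathbb B$ has robust order $r$.*

*Proof.* Scaling a disturbance from $(\gamma+Ch^r)\mathcal W$ into $\gamma\mathcal W$ changes it by $O(h^r)$. By Gronwall's inequality, the endpoint changes by $O(h^{r+1})$.

For the converse, the first inclusion in (2) is immediate. Any point of the padded set equals $x(h)+\delta$, where $x(\cdot)$ solves (1) and $\|\delta\|\le2ch^{r+1}$. The curve $\tilde x(t)=x(t)+t\delta/h$ ends at this point and is generated by

$$\tilde w=w+\delta/h+f(x,u)-f(\tilde x,u)=w+O(h^r).$$

Since $\mathcal W$ is a convex neighborhood of the origin, $\tilde w(t)\in(\gamma+Ch^r)\mathcal W$ for a suitable $C$. ∎

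### D. Constrained Robust Model Predictive Control Problem

Let $\mathcal X_0\subseteq\mathcal X$ be the set of initial states, and let $\mathcal X_1,\dots,\mathcal X_N\subseteq\mathcal X$ be safe sets, which need not be convex. A *policy* chooses $u_k\in\mathcal U$ from the sampled states $x_0,\dots,x_k$. Open-loop control sequences are a special case.

A policy is *robust* for a model if all trajectories of that model satisfy $x_k\in\mathcal X_k$ for every $k$. Robust MPC minimizes the worst-case value of a cost of the sampled states and controls over robust policies.

**Lemma 2.** *Suppose that (2) holds. A policy that is robust for the scheme is robust for the plant with margin $\gamma$. A policy that is robust for the plant with margin $\gamma+Ch^r$ is robust for the scheme. In each implication the worst-case cost does not increase.*

*Proof.* Consider either inclusion in (2), and let the policy be robust for the larger model. Suppose that a trajectory of the smaller model is a trajectory of the larger one up to step $k$. Then $x_k\in\mathcal X_k\subseteq\mathcal X$, so (2) applies to the next step. By induction, every trajectory of the smaller model is a trajectory of the larger one. ∎

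Discretization therefore costs at most $Ch^r$ of robustness margin. This loss is independent of the horizon and the policy, and no stability assumption is needed.

## III. Schemes of Every Order for Ellipsoidal Uncertainty

Let $(a_{ij},b_i)$ be the coefficients of the $s$-stage Gauss method. We use three standard properties [20]: the method has classical order $2s$, its weights $b_i$ are positive, and

$$b_ia_{ij}+b_ja_{ji}=b_ib_j. \tag{3}$$

Let $\mathcal G_h(x,u)$ be the set of all $x^+$ given by

$$X_i=x+h\sum_{j=1}^sa_{ij}\big(f(X_j,u)+w_j\big),\qquad x^+=x+h\sum_{i=1}^sb_i\big(f(X_i,u)+w_i\big), \tag{4}$$

as $w_1,\dots,w_s$ range independently over $\gamma\mathcal W$. For implicit methods we always take the stage values near $x$, which are unique for small $h$.

**Theorem 1.** *Under Assumption 1 with $\mathcal W=\mathcal W^Q$, the scheme $\mathcal G_h$ has one-step error $O(h^{2s+1})$. Its padded version has robust order $2s$.*

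Appendix B contains the proof. The result uses the fact that the disturbances leading to the boundary of the reachable set are smooth.

**Remark 1.** This construction fails for boxes. Consider $\dot x_1=x_2+w_1$, $\dot x_2=w_2$, with $x(0)=0$ and $|w_i|\le1$. For $\theta\in[0,1]$, the support function of the reachable set in the direction $(1,-\theta h)$ is $h+h^2(\theta^2-\theta+\tfrac12)$. For any $s$-stage tableau in (4), the corresponding support function is a sum of $2s$ absolute values of affine functions of $\theta$. It is therefore affine on an interval of length $1/(2s+1)$, and the one-step error is at least a constant times $h^2/s^2$.

## IV. A Third-Order Scheme for Interval Uncertainty

### A. Moments of the Disturbance

For a signal $w$ on $[0,T]$, put $y(t)=\int_0^tw$ and define its *moment vector*

$$M(w)=\Big(T,\ y(T),\ \int_0^Ty\,dt,\ \int_0^Tt\,y\,dt,\ \int_0^Tyy^Tdt\Big). \tag{5}$$

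**Lemma 3.** *Two disturbances on $[0,h]$, with values in a fixed bounded set and with equal moment vectors, steer (1) from the same state to states that differ by $O(h^4)$.*

*Proof.* Let $f_0$, $A$ and $B$ be the value and the first two derivatives of $f(\cdot,u)$ at $x(0)$. Put $\chi(t)=tf_0+y(t)$. The integral form of (1) gives first $x(t)-x(0)=\chi(t)+O(t^2)$, and then $x(t)-x(0)=\chi(t)+A\int_0^t\chi+O(t^3)$. One more substitution gives

$$x(h)=x(0)+\chi(h)+A\int_0^h\chi\,dt+A^2\int_0^h(h-t)\chi\,dt+\frac12\int_0^hB(\chi,\chi)\,dt+O(h^4). \tag{6}$$

Every term except the remainder is determined by (5). ∎

### B. Matching Moments with Finitely Many Pieces

The last entry of (5) is quadratic in $w$ and couples the disturbance channels, so convexity arguments for linear moments do not apply to it. It can nevertheless be matched exactly. Throughout, the faces of a polytope are nonempty and include the polytope itself.

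**Theorem 2.** *Let $W$ be a polytope of dimension $d$ with at most $q$ faces. For every measurable $w:[0,T]\to W$, there is a piecewise constant $\tilde w:[0,T]\to W$ with at most $(q^43^q)^d$ pieces such that $M(\tilde w)=M(w)$.*

We use two elementary properties of (5).

- If $w=w_0+G\omega$ with constant $w_0$ and $G$, then $M(w)$ is a function of $M(\omega)$. We may therefore assume that $W$ is full-dimensional in $\mathbb R^d$.
- The moment vector of a concatenation is a function of the moment vectors of its parts.

Counting the symmetric matrix in (5) by its upper triangle, we have $M(w)\in\mathbb R^D$ with $D=1+3d+d(d+1)/2$. Let $\mathcal A\subset\mathbb R^D$ be the set of moment vectors of all $W$-valued signals of all durations $T\ge0$. It is closed, by the Arzelà–Ascoli theorem and the convexity of $W$.

Call a time interval *flat* if $w$ takes values in a single affine hyperplane almost everywhere on it.

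**Lemma 4.** *Let $d\ge1$ and $T>0$. If $M(w)$ is not an interior point of $\mathcal A$, then $[0,T]$ can be divided into at most $\tfrac12(2D+1)q^23^q$ flat intervals.*

Appendix C contains the proof, whose idea is as follows. The multipliers of a boundary point assign an energy to each face of $W$. A first-order and a second-order condition add up to the statement that, between two visits to a face, the average energy is at most the energy of that face. A return to a face of least energy forces equality in both conditions, and equality forces flatness.

*Proof of Theorem 2.* We use induction on $d$, the case $d=0$ being trivial. Fix $v_0\in W$. Let $\Gamma_\tau$, for $\tau\in\mathbb R$, be the flow on $\mathbb R^D$ of

$$\dot t=1,\quad \dot y=v_0,\quad \dot m_1=y,\quad \dot m_2=ty,\quad \dot m_3=yy^T.$$

For $\tau\ge0$, this flow describes the effect on (5) of appending the constant value $v_0$ for time $\tau$.

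The set of $\tau\ge0$ with $\Gamma_{-\tau}(M(w))\in\mathcal A$ is closed, contains $0$, and lies in $[0,T]$. Let $\tau$ be its maximum, and choose $w'$ with $M(w')=\Gamma_{-\tau}(M(w))$. By maximality, $M(w')$ is not interior to $\mathcal A$. If $w'$ has duration zero, the constant signal $v_0$ matches $M(w)$. Otherwise Lemma 4 divides the domain of $w'$ into flat intervals.

On each flat interval, $w'$ takes values in a hyperplane section of $W$. This section has dimension less than $d$. It has at most $q$ faces, because each of its faces is the section of a face of $W$. By induction, we can replace $w'$ on that interval by a step function with at most $(q^43^q)^{d-1}$ pieces and the same moment vector.

After making these replacements and appending $v_0$ for time $\tau$, we obtain a signal with moment vector $M(w)$. Since $q\ge d+2$, we have $D+1\le q^2$. The number of pieces is therefore at most

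$$1+\tfrac12(2D+1)q^23^q(q^43^q)^{d-1}\le(q^43^q)^d. \qquad ∎$$

### C. Runge–Kutta Substeps of Uncertain Length

Let $\Phi_\tau^v$ denote one step of length $\tau$ for $\dot x=f(x,u)+v$, computed by any explicit or implicit Runge–Kutta method of classical order at least three. Let $K$ be the bound of Theorem 2 for $W=\gamma\mathcal W$. Define

$$\mathcal T_h(x,u)=\Big\{\Phi_{\theta_Kh}^{v_K}\circ\dots\circ\Phi_{\theta_1h}^{v_1}(x)\ \Big|\ v_j\in\gamma\mathcal W,\ \theta_j\ge0,\ \textstyle\sum_j\theta_j=1\Big\}. \tag{7}$$

Both the disturbance values and the substep lengths are uncertain variables, and together they range over a polytope.

**Theorem 3.** *Under Assumption 1 with $\mathcal W=\mathcal W^I$, the scheme $\mathcal T_h$ has one-step error $O(h^4)$. Its padded version has robust order three. The one-step estimate also holds when $\mathcal W$ is any polytope, of any dimension.*

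*Proof.* Each choice of $(v_j,\theta_j)$ defines an admissible piecewise constant disturbance. The corresponding point of (7) differs from the exact endpoint by $O(\sum_j(\theta_jh)^4)=O(h^4)$. Conversely, by Theorem 2 and Lemma 3, every point of $\mathcal R_h^\gamma(x,u)$ is within $O(h^4)$ of the exact endpoint of such a disturbance. This proves the one-step estimate, and Lemma 1 gives the robust order. ∎

### D. Scalability

The number $K$ is independent of $h$ and of the horizon. For a box, $q=3^n$, so our bound is doubly exponential in $n$.

**Remark 2.** Suppose that the state coordinates split into groups of bounded size, with $\partial^2f/\partial x_i\partial x_j=0$ whenever $i$ and $j$ belong to different groups. Then (6) contains $\int y_iy_j$ only within groups. Since a box is a product, Theorem 2 can be applied to each group separately. Merging the switching times shows that $K=O(n)$ suffices, with a constant depending only on the group size.

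The padded versions of (4) and (7) are finite systems of smooth equations whose uncertain variables lie in a compact convex set. This is the form of problem addressed by convex restriction in [1]. Lemma 2 transfers any valid certificate for these models to the plant. Conservatism introduced by the certificate itself is additional to the term $Ch^r$.

## V. The Order Barrier for Interval Uncertainty

### A. Tame Schemes

A barrier needs a restriction on schemes, since $\mathcal S_h=\mathcal R_h^\gamma$ trivially has every order.

An *o-minimal structure* on the real field is a collection of subsets of the spaces $\mathbb R^k$, called definable sets, with two properties [21]:

- It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Hence it is closed under first-order definitions.
- Every definable subset of $\mathbb R$ is a finite union of points and intervals.

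The semialgebraic sets form such a structure. A larger one contains the exponential function and all restrictions of analytic functions to compact boxes [22].

**Definition 2.** A scheme is *tame* at $(x,u)$ if, for some $h_0>0$, the set $\{(h,x^+)\mid 0<h\le h_0,\ x^+\in\mathcal S_h(x,u)\}$ is definable in an o-minimal structure.

For polynomial $f$, this covers every Runge–Kutta or Taylor scheme with a fixed number of stages and of real parameters, where the parameters satisfy semialgebraic constraints. Implicit equations, variable substeps, padding and finite-dimensional semialgebraic optimization are all allowed, and the scheme may be tailored to $f$. In particular, (4), (7) and their padded versions are tame. Schemes whose description grows as $h\to0$ need not be.

**Theorem 4.** *For every $n\ge25$ there is a polynomial vector field $f$ of degree three on $\mathbb R^n$, independent of $u$, with the following property. For $\gamma\mathcal W=[-1,1]^n$, no scheme that is tame at $x=0$ has one-step error $o(h^4)$ there. In particular, if $0\in\mathcal X$, no such scheme has robust order $r>3$.*

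### B. A System Whose Reachable Set Encodes the Integers

The obstruction is that terms of order $h^4$ can force the disturbance to oscillate at any prescribed frequency.

Let $y=(y_1,y_2,y_3)\in\mathbb C\times\mathbb C\times\mathbb R\cong\mathbb R^5$, with $\dot y\in[-1,1]^5$. Let $z=(\tau,v,z_1,\dots,z_7)\in\mathbb R\times\mathbb C\times\mathbb R^7\cong\mathbb R^{10}$ satisfy $\dot z=G(y,z)$, defined by

$$\begin{aligned}
\dot\tau&=1, & \dot v&=y_1,\\
\dot z_1&=y_3^2, & \dot z_2&=\tau^2y_3,\\
\dot z_3&=|y_2|^2, & \dot z_4&=2y_3|y_1|^2-2\tau\operatorname{Re}(\bar y_1y_2),\\
\dot z_5&=|y_1-\tau/2|^2,\qquad & \dot z_6&=2\operatorname{Im}\big((\bar y_1-\tau/2)v\big),\\
&& \dot z_7&=2\operatorname{Re}(\bar y_2v).
\end{aligned} \tag{8}$$

Let $\mathcal B\subset\mathbb R^{15}$ be the set of states $(y,z)$ reachable from the origin at time one. It is compact by the Arzelà–Ascoli theorem.

**Lemma 5.** *The set $\mathcal B$ is not definable in any o-minimal structure.*

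*Proof.* Let $\Omega$ be the set of $\omega>0$ for which some point of $\mathcal B$ satisfies

$$z_1-z_2+\tfrac1{20}=0,\qquad z_3+z_4=0,\qquad z_5+\omega z_6+\omega^2(|v|^2-z_7)=0,\qquad y_1=0. \tag{9}$$

If $\mathcal B$ were definable, then $\Omega$ would be definable. We compute $\Omega$ by considering a trajectory whose endpoint satisfies (9).

The first expression in (9) equals $\int_0^1(y_3-t^2/2)^2dt$. Hence $y_3(t)=t^2/2$.

Given this, the second expression equals $\int_0^1|y_2-ty_1|^2dt$. Hence $y_2(t)=ty_1(t)$, and

$$z_7(1)=\int_0^1t\,\frac{d}{dt}|v|^2\,dt=|v(1)|^2-\int_0^1|v|^2dt.$$

The third expression therefore equals $\int_0^1|y_1-t/2-i\omega v|^2dt$. It vanishes exactly when $\dot y_1=\tfrac12+i\omega y_1$, that is, when

$$y_1(t)=\frac{e^{i\omega t}-1}{2i\omega}.$$

The last equation in (9) now says that $\omega$ is a multiple of $2\pi$.

Conversely, these functions are admissible for every $\omega>0$, because $|\dot y_1|=\tfrac12$, $|\dot y_2|\le t$ and $\dot y_3=t$. Thus $\Omega=\{2\pi,4\pi,\dots\}$, which is not a finite union of points and intervals. ∎

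Appendix D deduces Theorem 4 by embedding (8) in a system with a disturbance on every coordinate and recovering $\mathcal B$ as a scaling limit.

## VI. Conclusion

For smooth systems with additive disturbances, the attainable order of time discretization in robust MPC depends on the shape of the uncertainty set. Full-dimensional ellipsoids allow every order. Boxes allow order three, and in dimension at least 25 no tame scheme can guarantee more. In both cases the order bounds the loss of robustness margin uniformly in the horizon.

Several questions remain. The bound in Theorem 2 is probably far from optimal, and a practical third-order method would need a much smaller one. The dimension 25 has not been minimized. The barrier concerns one-step errors and the inclusions (2), so it does not exclude faster convergence of the reachable set at a single fixed final time. Mixed sets, such as the product of a disc and intervals in the vehicle example of [1], are not covered, and the constants are not uniform in stiffness.

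## Appendix

### A. Multipliers at a Boundary Point

The next lemma is a version of the second-order conditions that hold without a normality assumption [23], [24]. We include a penalty proof in the style of [23]. Derivatives are taken along finite-dimensional affine subspaces.

**Lemma 6.** *Let $\mathcal V$ be a convex subset of a real vector space. Let $E$ be an $\mathbb R^D$-valued map that is either polynomial, or smooth near $\mathcal V$ in a finite-dimensional space. Suppose that $\nu^*\in\mathcal V$ and that $E(\nu^*)$ is not interior to $E(\mathcal V)$. Let $\Xi$ be the linear space of directions $\xi$ such that $\nu^*\pm\varepsilon\xi\in\mathcal V$ for some $\varepsilon>0$. Then there is a unit vector $\lambda$ such that $J=\lambda^TE$ satisfies:*

*(a) $J'(\nu^*)(\nu-\nu^*)\ge0$ for all $\nu\in\mathcal V$;*

*(b) $J''(\nu^*)$ is not negative definite on any subspace of $\Xi$ of dimension $D+1$.*

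*Proof.* Each point in (a) and each subspace in (b) imposes a closed condition on $\lambda$. By compactness of the sphere, it suffices to treat finitely many points and finitely many subspaces $\mathcal Z_i$.

Choose a polytope $\mathcal K\subseteq\mathcal V$ containing these points, the point $\nu^*$, and a neighborhood of $\nu^*$ in $\nu^*+\sum_i\mathcal Z_i$. Near $\nu^*$, a polytope coincides with its tangent cone. Hence, from every point of $\mathcal K$ close to $\nu^*$, one can move both ways within $\mathcal K$ along any direction in $\mathcal Z_i$.

Choose $e_k\notin E(\mathcal V)$ with $\varepsilon_k=\|e_k-E(\nu^*)\|\to0$. Fix a Euclidean norm on the span of $\mathcal K$, and let $\nu_k$ minimize

$$\|E(\nu)-e_k\|+\sqrt{\varepsilon_k}\,\|\nu-\nu^*\|^2$$

over $\mathcal K$. Comparison with $\nu^*$ gives $\|\nu_k-\nu^*\|^2\le\sqrt{\varepsilon_k}$. The objective is smooth near $\nu_k$, since $E(\nu_k)\ne e_k$. Along a subsequence, the unit vectors $\lambda_k=(E(\nu_k)-e_k)/\|E(\nu_k)-e_k\|$ converge to some $\lambda$. The first-order condition at $\nu_k$ gives (a) in the limit.

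Since $\dim\mathcal Z_i=D+1$, there is a unit vector $\xi_k\in\mathcal Z_i$ with $E'(\nu_k)\xi_k=0$. For large $k$, the second-order condition along $\xi_k$ reads

$$\lambda_k^TE''(\nu_k)(\xi_k,\xi_k)+2\sqrt{\varepsilon_k}\ge0.$$

A limit point of $(\xi_k)$ proves (b) for $\mathcal Z_i$. ∎

### B. Proof of Theorem 1

A linear change of state coordinates reduces the claim to $\mathcal W=\mathbb B$. We suppress $u$. Consider the system

$$\dot x=f(x)+\gamma\frac{p}{\|p\|},\qquad \dot p=-Df(x)^Tp, \tag{10}$$

which is smooth for $p\ne0$. For $\theta$ in the unit sphere $S$, let $\phi_h(\theta)$ be the state component of the time-$h$ flow of (10) from $(x,\theta)$. Let $\tilde\phi_h(\theta)$ be the state component of one Gauss step for (10) from the same point. The classical order gives

$$\sup_{\theta\in S}\|\phi_h(\theta)-\tilde\phi_h(\theta)\|=O(h^{2s+1}). \tag{11}$$

**Step 1: The boundaries.** By the maximum principle [24], a trajectory ending on the boundary of the reachable set has a nonzero costate $p$ such that $\dot p=-Df(x)^Tp$ and $w(t)$ maximizes $p(t)^Tw$ almost everywhere. Hence $\partial\mathcal R_h^\gamma\subseteq\phi_h(S)$.

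We claim that also $\partial\mathcal G_h\subseteq\tilde\phi_h(S)$. Let $x^+\in\partial\mathcal G_h$ be generated by $w_1,\dots,w_s$, and put $A_i=Df(X_i)$. First variations of (4) satisfy

$$\delta k_i=A_i\delta X_i+\delta w_i,\qquad \delta X_i=h\sum_ja_{ij}\delta k_j,\qquad \delta x^+=h\sum_ib_i\delta k_i.$$

By Lemma 6(a), there is $p^+\ne0$ with $(p^+)^T\delta x^+\le0$ whenever all $w_i+\delta w_i$ lie in $\gamma\mathbb B$. The linear equations

$$l_i=-A_i^TP_i,\qquad P_i=\theta+h\sum_ja_{ij}l_j,\qquad p^+=\theta+h\sum_ib_il_i$$

define a map $\theta\mapsto p^+$ of the form $I+O(h)$. After rescaling $p^+$, they therefore have a solution with $\theta\in S$ and $P_i=\theta+O(h)$. Using $p^+=P_i+h\sum_j(b_j-a_{ij})l_j$ and (3), we obtain

$$(p^+)^T\delta x^+=h\sum_ib_i\big(P_i^T\delta k_i+l_i^T\delta X_i\big)=h\sum_ib_iP_i^T\delta w_i.$$

Since $b_i>0$, it follows that $w_i=\gamma P_i/\|P_i\|$. Thus $(X_i,P_i)$ are the stages of the Gauss step for (10), and $x^+=\tilde\phi_h(\theta)$.

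**Step 2: The sets.** Put $c=x+hf(x)$. The map $\phi_h(\theta)$ is smooth in $(h,\theta)$. At $h=0$, its value is $x$ and its $h$-derivative is $f(x)+\gamma\theta$. Hence $(\phi_h-c)/(\gamma h)$ tends to the identity in $C^1(S)$, uniformly on $\mathcal X\times\mathcal U$. For small $h$, its radial projection is a diffeomorphism of $S$, so $\phi_h(S)$ is a radial graph around $c$.

The compact set $\mathcal R_h^\gamma$ has its boundary in this graph. Each component of the complement of the graph is therefore either contained in $\mathcal R_h^\gamma$ or disjoint from it. Unbounded components must be disjoint from it. The bounded component contains the undisturbed endpoint $c+O(h^2)$, so it is contained in $\mathcal R_h^\gamma$. Thus

$$\mathcal R_h^\gamma=\{c+\rho(\phi_h(\theta)-c)\mid\theta\in S,\ 0\le\rho\le1\}.$$

The same argument gives the same formula for $\mathcal G_h$, with $\tilde\phi_h$ in place of $\phi_h$. Now (11) gives the one-step estimate, and Lemma 1 gives the robust order. ∎

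### C. Proof of Lemma 4

**Step 1: Multipliers.** We allow variations of time as well as of the signal. For $\nu=(\nu_0,\bar\nu)\in L^\infty([0,T];\mathbb R^{1+d})$, put $Z(t)=(Z_0(t),y(t))=\int_0^t\nu$ and

$$E(\nu)=\Big(Z(T),\ \int_0^Ty\,\nu_0\,dt,\ \int_0^TZ_0\,y\,\nu_0\,dt,\ \int_0^Tyy^T\nu_0\,dt\Big).$$

Let $\mathcal V$ be the convex set defined by $\nu_0\ge\frac12$ and $\bar\nu\in\nu_0W$ almost everywhere. Taking $Z_0$ as the new time variable shows that $E(\mathcal V)\subseteq\mathcal A$. Also, $\nu^*=(1,w)$ satisfies $E(\nu^*)=M(w)$. Lemma 6 therefore applies, with

$$J(\nu)=\ell_0Z_0(T)+\ell^Ty(T)+\int_0^TL(Z)\,\nu_0\,dt,\qquad L(t,y)=\tfrac12y^TQy+t\,g^Ty+g_0^Ty,$$

where $Q$ is symmetric. We have $(\ell,Q,g,g_0)\ne0$. Otherwise, condition (a) with $\nu=(1\pm\frac12)\nu^*$ would give $\ell_0=0$ as well.

From now on, $Z(t)=(t,y(t))$ is the path of $\nu^*$. Define

$$p(t)=-\ell-\int_t^T\big(Qy(t')+t'g+g_0\big)\,dt'.$$

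Then $\dot p$ is Lipschitz. Condition (a) with $\nu=(1,w')$ states that $\int p^T(w'-w)\,dt\le0$ for every $W$-valued $w'$. Hence, for almost every $t$,

$$w(t)\in\arg\max_{v\in W}p(t)^Tv,\qquad \ddot p(t)=Qw(t)+g. \tag{12}$$

Suppose first that $(Q,g)=0$. Then $p$ is affine and not identically zero, so it vanishes at most once. The times at which a given face is the set of maximizers in (12) form an interval, and that face is proper when $p(t)\ne0$. Thus $q$ flat intervals suffice. We assume henceforth that $(Q,g)\ne0$.

**Step 2: Energies of faces.** For each face $F$, let $T_F$ be the set of times in $(0,T)$ at which $w(t)$ lies in the relative interior of $F$. Remove null sets so that every point of $T_F$ satisfies (12) and is a density point of $T_F$. These sets are disjoint and cover almost all of $[0,T]$. An open interval *visits* $F$ if it meets $T_F$, in which case the intersection has positive measure.

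For $t\in T_F$, every point of $F$ is a maximizer in (12). The projection of $p$ onto the direction space of $F$ therefore vanishes on $T_F$. Since $T_F$ has no isolated points, the same is true of $\dot p$, and then of $\ddot p$. Thus $Qw(t)+g$ is orthogonal to the direction space of $F$ for all $t\in T_F$.

Define the *energy* $e(v)=\frac12v^TQv+g^Tv$. It satisfies

$$2\big(e(v)-e(v')\big)=(Qv+g)^T(v-v')+(Qv'+g)^T(v-v'). \tag{13}$$

Consequently, $e(w(t))$ has a constant value $e_F$ on $T_F$.

**Step 3: A first-order inequality.** We claim that, for $t_1<t_2$ in $T_F$ and $v\in F$,

$$\int_{t_1}^{t_2}(Qw+g)^T(v-w)\,dt\ge0. \tag{14}$$

Let $\sigma(t)=\max_kp(t)^T(v_k-v)$, where the $v_k$ are the vertices of $W$. Each function in the maximum has a Lipschitz derivative, so $\sigma(t)+ct^2$ is convex for large $c$. Hence $\sigma$ has one-sided derivatives everywhere in $(0,T)$, and its distributional second derivative is a measure with nonnegative singular part.

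Almost everywhere on the set where $v_k$ attains the maximum, the density of this measure equals $\ddot p^T(v_k-v)$. By (12), $w(t)$ is a convex combination of the maximizing vertices. The density therefore equals $(Qw+g)^T(w-v)$ almost everywhere.

The function $\sigma$ vanishes on $T_F$, and $t_1,t_2$ are density points of $T_F$. Its one-sided derivatives at $t_1$ and $t_2$ thus vanish, so the measure has total mass zero on $(t_1,t_2)$. Dropping the singular part gives (14).

**Step 4: Stable intervals.** Let $H$ be the constant Hessian of $L$, and write $J''=J''(\nu^*)$. For $\xi,\xi'\in\Xi$ with primitives $\zeta(t)=\int_0^t\xi$ and $\zeta'(t)=\int_0^t\xi'$,

$$J''(\xi,\xi')=\int_0^T\Big(\zeta^TH\zeta'+\xi_0'\,\nabla L(Z)^T\zeta+\xi_0\,\nabla L(Z)^T\zeta'\Big)dt. \tag{15}$$

Call an open interval *stable* if $J''(\xi,\xi)\ge0$ for every $\xi\in\Xi$ whose primitive has compact support in that interval. By (15), directions whose primitives have disjoint supports are orthogonal for $J''$. Condition (b) therefore shows that there are at most $D$ pairwise disjoint unstable intervals.

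Every $t\in[0,T)$ is the left endpoint of a nonempty stable interval. Otherwise, compactness of the supports would give infinitely many disjoint unstable intervals accumulating at $t$. Moreover, an increasing union of stable intervals is stable.

We can thus start at $\tau_0=0$ and, until $T$ is reached, choose $\tau_{i+1}>\tau_i$ as large as possible with $(\tau_i,\tau_{i+1})$ stable. Each interval $(\tau_i,\tau_{i+2})$ is unstable. This procedure therefore divides $[0,T]$ into at most $2D+1$ stable intervals.

**Step 5: A second-order inequality and its equality case.** Let $I$ be stable, let $t_1<t_2$ belong to $T_F\cap I$, and let $v\in F$. Put $V=(1,v)$ and $\psi_v(t)=\nabla L(Z(t))^TV$. The function $\psi_v$ is Lipschitz, and

$$\dot\psi_v=(Qv+g)^Tw+g^Tv,\qquad V^THV=(Qv+g)^Tv+g^Tv. \tag{16}$$

We vary the signal by inserting a little of the value $v$ near $t_1$ and removing it near $t_2$. For $i=1,2$, choose a subset of $T_F\cap(t_i-\varepsilon,t_i+\varepsilon)$ of positive measure on which $w$ stays in a compact subset of the relative interior of $F$. Let $\rho_i$ be its indicator, normalized to have integral one. Put

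$$\eta(t)=\int_0^t(\rho_1-\rho_2),\qquad \xi^\varepsilon=\dot\eta\,V.$$

For small $|\delta|$,

$$\nu^*+\delta\xi^\varepsilon=(1+\delta\dot\eta)\Big(1,\ w+\frac{\delta\dot\eta}{1+\delta\dot\eta}(v-w)\Big)\in\mathcal V,$$

so $\xi^\varepsilon\in\Xi$. For small $\varepsilon$, its primitive $\eta V$ has compact support in $I$, and $0\le\eta\le1$. By (15), integration by parts and (16),

$$J''(\xi^\varepsilon,\xi^\varepsilon)=\int\big(\eta^2V^THV+2\eta\dot\eta\,\psi_v\big)dt=\int\eta^2(Qv+g)^T(v-w)\,dt. \tag{17}$$

Stability and the limit $\varepsilon\to0$ give

$$\int_{t_1}^{t_2}(Qv+g)^T(v-w)\,dt\ge0. \tag{18}$$

Now suppose that equality holds in (18). Let $F'$ be a face with a visit $t'\in T_{F'}\cap I$ such that $t'>t_2$. Fix $v'\in F'$ and put $V'=(1,v')$. For any $t\in T_{F'}\cap(t_1,t_2)$, construct a direction $\hat\xi^\varepsilon$ in the same way from the times $t<t'$ and the value $v'$.

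By (17), $J''(\xi^\varepsilon,\xi^\varepsilon)\to0$, while $J''(\hat\xi^\varepsilon,\hat\xi^\varepsilon)$ stays bounded. Since $I$ is stable, the Cauchy–Schwarz inequality applies and gives $J''(\xi^\varepsilon,\hat\xi^\varepsilon)\to0$. On the other hand, $t_1<t<t_2<t'$, so (15) gives

$$J''(\xi^\varepsilon,\hat\xi^\varepsilon)\to(t_2-t)V^THV'+\psi_v(t)-\psi_{v'}(t_2).$$

Therefore

$$\psi_v(t)=\psi_{v'}(t_2)-(t_2-t)V^THV'\qquad\text{for all }t\in T_{F'}\cap(t_1,t_2). \tag{19}$$

**Step 6: Counting flat intervals.** Define $N_0=0$ and $N_j=3N_{j-1}+q^2$. We prove by induction that a stable interval visiting at most $j$ faces can be divided into at most $N_j$ flat intervals. An open interval that visits no face is empty, which settles $j=0$.

Let $I=(\alpha,\beta)$ be stable and visit exactly $j\ge1$ faces. Call an open subinterval *complete* if it visits all $j$ faces. An increasing union of incomplete intervals is incomplete, because there are finitely many faces. We can therefore choose, within $I$,

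- the longest incomplete interval of the form $(\alpha,\alpha_1)$;
- the longest incomplete interval of the form $(\beta_1,\beta)$;
- the longest incomplete interval of the form $(\beta_2,\beta_1)$.

These intervals may be empty. Each is stable and needs at most $N_{j-1}$ flat intervals. If $\beta_2\le\alpha_1$, we are done. Otherwise it remains to divide $I_0=(\alpha_1,\beta_2)$ into at most $q^2$ flat intervals.

Let $F$ be any face of least energy among those visited by $I$, and let $v$ be any value of $w$ on $T_F$, so that $e(v)=e_F$. Let $[s_1,s_2]\subset I_0$. The intervals $(\alpha,s_1)$ and $(s_2,\beta_1)$ are complete, so we can choose $t_1,t_2\in T_F$ in them. The interval $(t_2,\beta)$ is also complete.

By (13), the sum of the left sides of (14) and (18) is

$$2\int_{t_1}^{t_2}\big(e_F-e(w)\big)\,dt.$$

The integrand is nonpositive by the choice of $F$, while both left sides are nonnegative. Hence $e(w)=e_F$ almost everywhere on $(t_1,t_2)$, and equality holds in (18). This has two consequences.

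First, since $[s_1,s_2]$ was arbitrary, every face visited by $I_0$ has the least energy.

Second, since $(t_2,\beta)$ is complete, (19) applies to every face visited by $(t_1,t_2)$. By continuity, the graph of $\psi_v$ over $(t_1,t_2)$ lies in a union of at most $q$ lines. It can change lines only where two of them cross, so $\psi_v$ is piecewise affine there, with at most $q(q-1)/2$ breakpoints. This bound is independent of $[s_1,s_2]$, so it holds on all of $I_0$. By (16), $I_0$ splits into at most $q^2$ intervals on each of which $(Qv+g)^Tw$ is almost everywhere constant.

If $Qw+g=0$ almost everywhere on $I_0$, then $I_0$ is flat, because $(Q,g)\ne0$. Otherwise, choose a face $F$ and a time $t_*\in T_F\cap I_0$ such that $v=w(t_*)$ satisfies $Qv+g\ne0$. By the first consequence, $F$ has the least energy. The second consequence, applied to this $F$ and $v$, divides $I_0$ into at most $q^2$ flat intervals. This completes the induction.

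Finally, $N_q=\frac12q^2(3^q-1)$. Multiplying by the $2D+1$ stable intervals of Step 4 proves the lemma. ∎

### D. Proof of Theorem 4

It suffices to treat $n=25$. For larger $n$, append states with $\dot x_i=w_i$ and project them out. Projection preserves definability and does not increase the one-step error.

Take the state $x=(y,z^+,z^-)\in\mathbb R^5\times\mathbb R^{10}\times\mathbb R^{10}$, with dynamics

$$\dot y=w^0,\qquad \dot z^\pm=\pm G\Big(y,\frac{z^+-z^-}2\Big)+w^\pm,\qquad (w^0,w^+,w^-)\in[-1,1]^{25}.$$

This has the form (1) with a cubic $f$. Let $\mathcal R_h$ be its reachable set from the origin. The variable $z=(z^+-z^-)/2$ satisfies $\dot z=G(y,z)+(w^+-w^-)/2$. At time $h$, define the slack $\kappa=h\mathbf 1-(z^++z^-)/2\in\mathbb R^{10}$. Componentwise,

$$\kappa=\frac12\int_0^h\big((\mathbf 1-w^+)+(\mathbf 1-w^-)\big)dt\ \ge\ \frac12\int_0^h|w^+-w^-|\,dt. \tag{20}$$

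Assign weight 1 to $y$ and $\tau$, weight 2 to $v$, weight 3 to $z_1,z_3,z_5$, and weight 4 to $z_2,z_4,z_6,z_7$. Let $\Delta_h$ divide each coordinate of $(y,z)$ by $h$ raised to its weight. System (8) is invariant under $\Delta_h$ combined with the time change $t\mapsto t/h$. Define

$$\Lambda_h(x)=\big(\Delta_h(y,z),\ \kappa/h^4\big).$$

This map is affine in $x$ and semialgebraic in $(h,x)$. For $h\le1$ its Lipschitz constant is $O(h^{-4})$. We claim that

$$\mathcal B=\Big\{b\in\mathbb R^{15}\ \Big|\ \lim_{h\to0^+}\operatorname{dist}\big((b,0),\Lambda_h(\mathcal R_h)\big)=0\Big\}. \tag{21}$$

If $b\in\mathcal B$, compress its generating input to $[0,h]$ and take $w^+=w^-=\mathbf 1$. This shows that $(b,0)\in\Lambda_h(\mathcal R_h)$ for every $h$.

Conversely, suppose that $\Lambda_h(x_h)\to(b,0)$ with $x_h\in\mathcal R_h$. Rescale the corresponding trajectories to $[0,1]$. They satisfy $\dot y\in[-1,1]^5$ and solve (8) with an additive perturbation. Since all weights are at most four, (20) shows that the $L^1$ norm of this perturbation tends to zero.

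Compare each rescaled trajectory with the unperturbed solution of (8) having the same $y$. The components $\tau$ and $v$ differ uniformly by $o(1)$. So do $z_1,\dots,z_7$, because their rates are polynomials in the bounded variables $(y,\tau,v)$. Thus $b$ is a limit of points of the compact set $\mathcal B$, which proves (21).

Suppose now that a scheme is tame at the origin and that $d_H(\mathcal S_h(0),\mathcal R_h)=o(h^4)$. Then

$$d_H\big(\Lambda_h(\mathcal S_h(0)),\Lambda_h(\mathcal R_h)\big)\to0,$$

so (21) holds with $\mathcal S_h(0)$ in place of $\mathcal R_h$. The resulting description of $\mathcal B$ is a first-order formula in a definable family. Hence $\mathcal B$ is definable, contradicting Lemma 5. The statement about robust order follows from Lemma 1. ∎
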